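# MULTICUT GAPS IN CACTI AND k-EDGE-OUTERPLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

## Abstract

Bentz [Disjoint paths in sparse graphs, Discrete Applied Mathematics 157 (2009)] proved that the integrality gap of the minimum multicut problem is at most 4 in cacti, and left open whether this is tight. We lower the bound to 7/3, which is within a factor 49/48 of the known lower bound 16/7. We also construct examples showing that the new bound fails as soon as a second layer of edges is allowed: with arbitrary capacities, the gap in *k-edge-outerplanar* graphs is at least 8/3 for $k=2$, and at least $3-O(1/k)$ in general. The examples are series-parallel, and raise the best known lower bound on the multiflow-multicut gap of planar graphs from 16/7 to 3.

## 1 Introduction

This paper studies how far a minimum multicut can be from a maximum fractional multiflow in planar graphs that are close to trees. All graphs are undirected.

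An instance consists of a graph $G=(V,E)$, positive integer *capacities* $c(e)$, and a list of pairs of vertices called *nets*. A *multicut* is a set of edges whose deletion separates the two vertices of every net. The *minimum multicut problem* (MinMC) asks for one of least total capacity. Its classical linear relaxation is dual to the maximum fractional multiflow problem, so its integrality gap is also called the *multiflow-multicut gap*.

We first recall the known upper bounds. Garg, Vazirani and Yannakakis proved that the worst gap is logarithmic in the number of nets in general graphs [4], and equals 2 in trees [5]. Tardos and Vazirani [9], using the decomposition of Klein, Plotkin and Rao [7], showed that it is bounded by a constant in planar graphs. Its order of magnitude is $\log r$ for tree-width $r$ [3] and for $K_r$-minor-free graphs [2]. These results do not give good constants for small classes. For cacti, the best published bound we know of is 4, due to Bentz [1, Theorem 6]. He shows that the analysis of his algorithm is tight, and points out that the bound on the gap need not be.

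Less is known about lower bounds. For a long time, no planar graph was known to be worse than a tree. Kalantarzadeh and Kumar [6] recently proved that the gap is at least 16/7 in cacti, and gave explicit instances for the smaller value 20/9. To our knowledge, 16/7 is also the best previous lower bound for series-parallel graphs and for planar graphs.

This leaves two questions. How far can the bound 4 be lowered? And are cacti already as bad as the other planar graphs? A natural setting for both is the hierarchy of $k$-edge-outerplanar graphs introduced in [1], whose first level consists of the cacti.

Our first result is a family of series-parallel $k$-edge-outerplanar instances whose gap approaches at least
$$\frac{9k}{3k+1-(-1/2)^k}.$$
This equals 8/3 for $k=2$ and tends to 3. We start from the example that Bentz uses to test his own analysis [1, Section 5.2], in which copies of $K_{2,d}$ share one vertex, and we repeat it recursively at the vertices of degree two. Gluing many copies at a vertex, so that almost all of them are constrained, is also the main device of [6]. A different recursion on $K_{2,d}$, by substitution of edges, was used by Lee and Raghavendra [8] for the sparsest cut problem.

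Our second result is that the gap is at most 7/3 in cacti. So the best constant for MinMC in Bentz's theorem lies between $16/7\approx2.286$ and $7/3\approx2.333$, and the first two levels of the hierarchy have different gaps. We compare multicuts with fractional multiflows only, and make no claim about the part of that theorem concerning integer multiflows.

Section 2 gives the definitions. Section 3 contains the lower bound. Section 4 deals with cacti, and ends with explicit instances for the bound 16/7 of [6].

## 2 Preliminary notations and definitions

A graph is *$k$-edge-outerplanar* [1] if it has a plane embedding whose edges all disappear after $k$ rounds, where one round deletes every edge of the current outer face. The connected 1-edge-outerplanar graphs are the *cacti*: each of their blocks is an edge or a cycle. By *series-parallel* we mean of tree-width at most 2. Such graphs are planar.

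We write $\|C\|$ for the total capacity of an edge set $C$, and $G\setminus C$ for the graph obtained by deleting $C$. A *fractional multicut* is a length function $\ell:E\to\mathbb R_{\ge0}$ under which the two vertices of every net are at distance at least 1. Its *value* is $\sum_e c(e)\ell(e)$.

The *gap* of an instance is the least capacity of a multicut divided by the least value of a fractional multicut. The gap of a class of graphs is the supremum over all instances on graphs of the class.

Finally, call a nonnegative random variable $Y$ *subuniform* if $\Pr[Y>\tau]\le1-\tau$ for all $\tau\in[0,1]$. Such a variable can be raised to a variable $U\ge Y$ that is uniform on $(0,1)$. Indeed, if $\Phi$ is the distribution function of $Y$, it suffices to choose $U$ uniformly in $[\Phi(Y^-),\Phi(Y)]$. Events of probability zero are ignored throughout.

## 3 Integrality gap in k-edge-outerplanar graphs

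### 3.1 The construction

Fix integers $k\ge1$ and $d\ge3$. We index the blocks of a graph $G_{k,d}$ by the words $w$ over $\{1,\dots,d\}$ with $1\le|w|\le k$. The block $B_w$ has *level* $|w|$ and two *poles*, $v_w$ and $t_w$. The vertices $v_1,\dots,v_d$ are identified, and all other vertices are distinct.

- If $|w|=i<k$, then $B_w$ is a copy of $K_{2,d}$, formed by the $d$ paths $(v_w,v_{wj},t_w)$ for $1\le j\le d$. Its edges have capacity $d^{k-i-1}$.
- If $|w|=k$, then $B_w$ is the single edge $(v_w,t_w)$, of capacity 1.

Thus each middle vertex of a block is a pole of a block of the next level. The nets are the pairs $(t_{wj},t_{wj'})$ with $j\ne j'$ and $0\le|w|<k$.

### 3.2 Bounding the two optima

**Lemma 1.** *The instance $G_{k,d}$ has a fractional multicut of value $d^k\big(3k+1-(-1/2)^k\big)/9$.*

*Proof.* Let $\lambda_i=(1-(-1/2)^i)/3$, so that $\lambda_0=0$ and $\lambda_i+2\lambda_{i+1}=1$. Give length $\lambda_i/2$ to the edges of level $i<k$, and length $\lambda_k$ to those of level $k$.

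Let $|w|=i$, and consider an elementary path from $t_{wj}$ to $t_{wj'}$. It joins the two poles of $B_{wj}$, and also those of $B_{wj'}$, which takes length $2\lambda_{i+1}$ in total. If $i\ge1$, it also uses two edges of $B_w$. Its length is therefore $2\lambda_{i+1}+\lambda_i=1$.

A level $i<k$ has $2d^{i+1}$ edges and contributes $d^k\lambda_i$ to the value. Level $k$ contributes $d^k\lambda_k$. Summing the $\lambda_i$ gives the result. □

**Lemma 2.** *Every multicut $C$ of $G_{k,d}$ satisfies $\|C\|\ge k\,d^k(1-2/d)$.*

*Proof.* Let $z_w=1$ if $v_w$ and $t_w$ are connected in $G_{k,d}\setminus C$, and $z_w=0$ otherwise. Because of the nets, for each $w$ the vertices $v_{wj}$ with $z_{wj}=1$ lie in pairwise distinct components. In particular, at most one of $z_1,\dots,z_d$ equals 1.

We claim that, for $1\le|w|<k$, the number of edges of $C$ in $B_w$ is at least
$$d(1-z_w)+\sum_{j=1}^d z_{wj}-2. \tag{1}$$
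Each path $(v_w,v_{wj},t_w)$ contains at least $1-z_w$ edges of $C$. Among the indices $j$ with $z_{wj}=1$, at most two have $v_{wj}$ in the component of $v_w$ or of $t_w$. For each of the others, both edges of the path are in $C$, and $2\ge(1-z_w)+1$. This proves the claim.

Let $Z_i$ be the average of $z_w$ over the $d^i$ words of length $i$. By (1), the edges of $C$ of level $i<k$ have total capacity at least
$$d^k\,(1-Z_i+Z_{i+1}-2/d).$$
Those of level $k$ have total capacity $d^k(1-Z_k)$. The sum telescopes, and $Z_1\le1/d$, so
$$\|C\|\ge d^k\Big(k-\frac1d-\frac{2(k-1)}d\Big)\ge k\,d^k(1-2/d).\qquad\square$$

### 3.3 Bounding the number of layers

The graph $K_{2,d}$ needs many layers of edges when $d$ is large. A small modification avoids this.

**Theorem 1.** *For every $k\ge1$, the integrality gap of MinMC in series-parallel $k$-edge-outerplanar graphs with arbitrary capacities is at least*
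$$\frac{9k}{3k+1-(-1/2)^k}.$$

*Proof.* For $1\le|w|<k$, replace $t_w$ by a path $t_w^1,\dots,t_w^d$, called a *rail*, and join $v_{wj}$ to $t_w^j$. The vertex $t_w^1$ replaces $t_w$ in the nets. Call the paths $(v_w,v_{wj},t_w^j)$ *spokes*. Each block of the new graph $G'$ is an edge or a subdivided fan, so $G'$ is series-parallel.

Give each rail edge length 0 and a capacity larger than the total capacity of $G_{k,d}$. A minimum multicut then uses no rail edge, and contracting the rails gives back $G_{k,d}$. Hence Lemmas 1 and 2 hold for $G'$. The bound follows by letting $d\to\infty$, provided that $G'$ is $k$-edge-outerplanar.

Let $G'_w$ be the union of the blocks whose words begin with $w$. Draw each fan with its spokes in order and its rail on its outer boundary. Recursively, draw each $G'_w$ in its own small disc, which meets the rest of the drawing only at $v_w$.

Let $G^{(i)}$ consist of the spokes of level $i-1$ and all edges of level at least $i$, so that $G^{(1)}=G'$. The spokes of level $i-1$ form a forest, and every cycle of $G^{(i)}$ lies in the disc of some $G'_w$ with $|w|=i$. Thus the spokes of level $i-1$ and the rails of level $i$ lie on the outer face of $G^{(i)}$.

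An edge of the outer face remains on the outer face when other edges are deleted. By induction, what is left after $i-1$ rounds is therefore a subgraph of $G^{(i)}$. Since $G^{(k)}$ is a forest, no edge survives round $k$. □

For $k=1,2,3,4$, the bound equals 2, 8/3, 8/3 and 64/23. If the number of layers is not prescribed, capacities are not needed:

**Corollary 1.** *The integrality gap of MinMC is at least 3 in series-parallel graphs, and hence in planar graphs. This holds even for simple graphs with unit capacities.*

*Proof.* In $G_{k,d}$, replace each edge $e$ by $c(e)$ parallel paths, each made of two edges of capacity 1 and length $\ell(e)/2$. The graph remains series-parallel. Neither the minimum multicut nor the value in Lemma 1 changes. Now let $k$ and $d$ tend to infinity. □

## 4 Integrality gap in edge-outerplanar graphs

In a tree, a fractional multicut is rounded by choosing a root and cutting at regularly spaced distances from it, with a random shift (see for instance [6, Section 4.1]). The distance from a vertex back to the last cutting level is then uniformly distributed. We keep this distribution as an invariant while passing through the cycles of a cactus. Following the distribution of a radius at a cut vertex is an idea used for lower bounds in [6].

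### 4.1 Cutting one ring

We treat a cycle as a continuous circle.

**Lemma 3.** *Let $\Gamma$ be a circle of circumference $2L>0$, let $o\in\Gamma$, and let $r$ be uniform on $(0,1)$. Using $r$ and further independent random choices, one can construct a finite set $X\subset\Gamma$ of cut points and a height function $h\ge0$ on $\Gamma\setminus X$ such that:*

*(a) on the component of $\Gamma\setminus X$ containing $o$, we have $h(v)=1-r+\mathrm{dist}(o,v)$;*

*(b) every other component has a center $p\in\Gamma$ with $h(v)\ge\mathrm{dist}(p,v)$ for all its points $v$;*

*(c) $h(v)$ is subuniform for each fixed $v\in\Gamma$;*

*(d) every arc of length $\mu$ contains at most $7\mu/6$ cut points in expectation.*

*Proof.* The point $o$ and its antipode divide $\Gamma$ into two *sides*. A fair coin decides which is called $+$ and which is called $-$. On each side, the *position* $x\in[0,L]$ of a point is its distance from $o$.

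We describe $X$ and $h$ by *marks*. A mark $(x_0,a)$ on a side is a cut point at position $x_0$ together with a *label* $a$. From $x_0$ to the next mark of that side, or to $L$ if there is none, the height at position $x$ is $|x-2a|$. Before the first mark it is $1-r+x$.

Call a marking *consistent* if it is empty, or if both sides have marks and their last labels add up to $L$. A consistent marking clearly satisfies (a). To check (b), identify $\Gamma$ with $\mathbb R/2L\mathbb Z$, so that position $x$ is the point $x$ on side $+$ and the point $2L-x$ on side $-$. A piece with label $a$ then has center $2a$ on side $+$, and center $2L-2a$ on side $-$. Consistency says that the two pieces meeting at the antipode have the same center.

Because of the coin, (c) only concerns the average of the height distributions on the two sides. Similarly, (d) holds if the *total density* of cut points, summed over both sides, is at most 7/3 at every position. We build the marking in three steps.

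**Step 1: a reference marking.** Let $s(a)=\max(a,2a-1)$. On both sides, place the marks $(s(a),a)$ for all $a\in\{r,r+1,r+2,\dots\}$ with $s(a)<L$. Their positions are $r,2r+1,2r+3,\dots$

At each fixed position $x$, this *reference height* is uniform on $(0,1)$:

- If $x\le1$, the values $r>x$ give heights $1-r+x$, with density 1 on $(x,1)$. The values $r<x$ give heights $|x-2r|$, with density 1 on $(0,x)$.
- If $x\ge1$, the label in force at $x$ is uniform on $\big(\frac{x-1}2,\frac{x+1}2\big)$, so $|x-2a|$ is uniform on $(0,1)$.

Put $M=\min(1,L)$. The total density is 2 on $(0,M)$ and 1 on $(M,L)$.

**Step 2: making it consistent.** If $r>L$, the marking is empty and we keep it. Otherwise, let $a$ be the last label. It has density 1 on the interval $J$, where $J=(0,L)$ if $L\le1$ and $J=\big(\frac{L-1}2,\frac{L+1}2\big)$ if $L\ge1$. This interval is symmetric about $L/2$, and $s<L$ on it. Modify side $-$ as follows:

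- if $a<L/2$, add the mark $(s(L-a),L-a)$;
- if $a>L/2$, change the label of the last mark to $L-a$.

The marking is now consistent. For $a<L/2$, the outcomes with last labels $a$ and $L-a$ have simply exchanged their heights on side $-$ beyond position $s(L-a)$. So the height is still uniform at each position.

The added marks have density 1 on $(L/2,M)$, density at most 1/2 on $(M,L)$, and density 0 elsewhere. The total density is thus at most 2, except on $(L/2,M)$, where it is 3. If $L\ge2$, this interval is empty and we are done.

**Step 3: spreading the cuts.** Assume $L<2$. Put $m=L-M$ and $\kappa=M-m>0$. For $t\in[0,1]$, write $\langle t\rangle=m+\kappa t$, so that $\langle t\rangle+\langle1-t\rangle=L$. Let $[y,t]$ denote the mark $(\langle y\rangle,\langle t\rangle)$.

Since $(m,M)\subseteq J$, an outcome $r\in(m,M)$ had $r$ as its only label in Step 1. Step 2 pairs these outcomes among themselves, and all their cut points lie in $(m,M)$. No other outcome has a cut point in $(m,M)$: for $r>M$ there is no mark, and for $r<m$ every cut point is at position $r$ or beyond 1.

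We replace the markings of the outcomes $r\in(m,M)$ by the following ones.

| Range of $t$ | Outcome $r$ | Marks on side $+$ | Marks on side $-$ |
|---|---|---|---|
| $0<t<1/3$ | $\langle t\rangle$ | $[t,t]$ | $[t,t]$, $[1-t,1-t]$ |
| $0<t<1/3$ | $\langle1-t\rangle$ | $[1-t,1-t]$ | $[\theta,t]$ |
| $1/3<t<1/2$ | $\langle t\rangle$ | $[3t-1,t]$ | $[t,1-t]$ |
| $1/3<t<1/2$ | $\langle1-t\rangle$ | $[1-t,1-t]$ | $[t,t]$ |

Here $\theta=1-t$ with probability 1/3, and otherwise $\theta$ is uniform on $(1/2,2/3)$. Every row is consistent, so (a) and (b) hold.

*Proof of (d).* Outcomes and positions are rescaled by the same factor $\kappa$, so the total density at position $\langle y\rangle$ can be read from the table.

- For $y\in(0,1/2)$, the marks at $t$ contribute 2 and those at $3t-1$ contribute 1/3.
- For $y\in(1/2,2/3)$, the fourth row contributes 1, and the marks at $\theta$ contribute $\frac13\cdot\frac23\cdot6=\frac43$.
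- For $y\in(2/3,1)$, the marks $[1-t,1-t]$ of the first two rows contribute 2, and those at $\theta$ contribute 1/3.

The total is 7/3 in each case. Outside $(m,M)$ it is still at most 2.

*Proof of (c).* At positions outside $(m,M)$, the heights are those of Step 2. So fix $x=\langle y\rangle$ with $0<y<1$. For $u\in[0,1]$, put
$$R(u)=1-\langle u\rangle+x,\qquad F(u)=|x-2\langle u\rangle|.$$
The reference height of the outcome $\langle u\rangle$ is $R(u)$ if $u>y$, and $F(u)$ if $u<y$. We shall use the implication
$$2(u-y)\le1-u'\quad\Longrightarrow\quad F(u)\le R(u'). \tag{2}$$
It holds because $R(u')\ge x+\kappa(1-u')$, while $F(u)\le x$ for $u\le y$ and $F(u)=x+2\kappa(u-y)$ for $u\ge y$.

For each $t\in(0,1/2)$, the outcomes $\langle t\rangle$ and $\langle1-t\rangle$ give four heights at position $x$, one per outcome and side. We compare this multiset with the four reference heights.

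Let $t<1/3$. The multisets agree unless $\theta<y<1-t$. In that case, one value $R(1-t)$ is replaced by $F(t)$, which is no larger by (2), since $t<y$.

Let $t>1/3$. The multisets agree except in two cases.

- *Case I: $3t-1<y<t$.* One value $R(t)$ is replaced by $F(t)$. This is no larger by (2), since $2(t-y)\le2-4t\le1-t$.
- *Case II: $t<y<1-t$.* One value $R(1-t)$ is replaced by $F(1-t)$. By (2), this is no larger provided that $t\ge2(1-y)/3$.

It remains to handle the values $t$ in Case II with $t<2(1-y)/3$. If there are any, then $1/3<y<1/2$. Associate with each such $t$ the number $t'=t+y-1/3$. We have $t'>y$ and $3t'-1<y$. Hence $t'\in(1/3,1/2)$, and $t'$ falls under Case I. Moreover,
$$2(1-t-y)\le\tfrac43-t-y=1-t'\qquad\text{and}\qquad2(t'-y)=2t-\tfrac23\le t,$$
where the first inequality uses $t+y\ge2/3$. By (2),
$$F(1-t)\le R(t')\qquad\text{and}\qquad F(t')\le R(1-t).$$
So the two new heights arising from $t$ and $t'$ are bounded by the two reference heights they replace, taken in the opposite order. The map $t\mapsto t'$ is a translation, and therefore preserves measure.

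We have matched the new heights with reference heights that are at least as large, in a measure-preserving way. The reference height is uniform, so (c) follows. □

### 4.2 Bounding the gap for MinMC

**Theorem 2.** *In cacti with arbitrary capacities, the integrality gap of MinMC is at most 7/3.*

*Proof.* Let $\ell$ be a fractional multicut and let $\eta>0$. View each edge $e$ as a segment of length $2\ell(e)+\eta$. The two vertices of every net are then at distance at least 2. Add a parallel copy of every bridge, with the same length. This changes no distance between vertices, and every block becomes a circle.

We construct a random edge set $C$ and, for each vertex $v$, a number $H(v)$ that is uniform on $(0,1)$. Choose a root and draw its value of $H$ uniformly. Then process the blocks away from the root.

When a block is reached, exactly one of its vertices, $o$, already has a value. Apply Lemma 3 with $r=1-H(o)$ and fresh auxiliary randomness. By (d), no vertex is a cut point. Put in $C$ the edges of the block that contain a cut point. For each new vertex $v$, use (c) to raise $h(v)$ to a uniform variable $H(v)\ge h(v)$.

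We claim that every component left by the deletion of $C$ has a center $p$, a point of the graph, with $\mathrm{dist}(p,v)\le H(v)$ for all its vertices $v$. Initially, the root is its own center. Adding a block never merges old components, and its new components have centers by (b). If a new vertex $v$ joins the component of $o$, whose center is $p$, then (a) gives
$$\mathrm{dist}(p,v)\le H(o)+\mathrm{dist}(o,v)=h(v)\le H(v).$$
This proves the claim.

Two vertices $u,v$ in one component are therefore at distance at most $H(u)+H(v)<2$. So the original edges in $C$ form a multicut. By (d), its expected capacity is at most
$$\frac76\sum_{e\in E}c(e)\,(2\ell(e)+\eta).$$
The minimum multicut is no larger, and we conclude by letting $\eta\to0$. □

Note that the constant 7/6 in Lemma 3 is best possible. Suppose the lemma holds with a constant $\beta$ for $L=1$, and let $u,u'$ be the two points at position 1/2.

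By (a) and (c), each of the events $r<1/2$ and $h(u)<1/2$ forces a cut point on the short arc from $o$ to $u$. Their union thus has probability at most $\beta/2$, while the second event has probability at least 1/2. Hence $\Pr[r<1/2,\ h(u)\ge1/2]\le(\beta-1)/2$, and likewise for $u'$.

It follows that $h(u)$ and $h(u')$ are both below 1/2 with probability at least $3/2-\beta$. In that event, $o,u,u'$ lie in three distinct components, by (a) and (b), so there are at least three cut points. There are always at least two, since (a) and (c) separate $o$ from its antipode. Thus $2\beta\ge2+(3/2-\beta)$, that is, $\beta\ge7/6$. This limits our method, but does not show that Theorem 2 is tight.

### 4.3 Explicit instances

The lower bound 16/7 is due to Kalantarzadeh and Kumar, who remark that they found no explicit example for it [6, Section 3]. The telescoping argument of Lemma 2 supplies one.

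Start with one *hub* of level 0. At each hub $o$ of level $i<k$, attach $d$ cycles $(o,u,b,u')$ whose other vertices are new. The vertices $u,u'$ are hubs of level $i+1$, and are called *children* of $o$. In each such cycle, the two edges at $o$ have capacity $2d^{k-i-1}$ and the two edges at $b$ have capacity $d^{k-i-1}$. Each hub of level $k$ has a single child, a leaf attached by an edge of capacity 1.

The nets are all pairs of vertices at least four edges apart. Length 1/4 on every edge is a fractional multicut, of value less than $\frac74\,2^kd^k$.

Given a multicut, let $z_o=1$ if the hub $o$ remains connected to one of its children, and $z_o=0$ otherwise. Call a cycle attached at $o$ *exceptional* if $o$ remains connected to its vertex $b$, or to a child of $u$ or $u'$. Because of the nets, at most one cycle at $o$ is exceptional.

In any other cycle, the multicut has capacity at least $3-z_o+z_u+z_{u'}$, in units of $d^{k-i-1}$:

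- If $z_o=0$, both edges at $o$ are cut. If also $z_u=z_{u'}=1$, then $u$ and $u'$ must be separated, so an edge at $b$ is cut too.
- If $z_o=1$, the path $(o,u,b)$ is cut, and the edge $(o,u)$ is cut whenever $z_u=1$. This costs at least $1+z_u$. The same holds for $u'$.

For an exceptional cycle, the expression $3-z_o+z_u+z_{u'}$ is at most 5. Let $Z_i=d^{-i}\sum z_o$, the sum running over the $(2d)^i$ hubs of level $i$. The cycles attached at level $i$ cost at least $d^k\big((3-5/d)2^i-Z_i+Z_{i+1}\big)$, and the leaf edges cost $d^k(2^k-Z_k)$. Since $Z_0\le1$, the multicut has capacity at least $d^k(4-5/d)(2^k-1)$.

The gap of this cactus is therefore at least $\frac47(4-5/d)(1-2^{-k})$, which tends to 16/7 as $k,d\to\infty$.

## 5 Conclusion

The integrality gap of MinMC in cacti lies between 16/7 and 7/3. With arbitrary capacities, it is at least 8/3 in 2-edge-outerplanar graphs, and our lower bound tends to 3 with the number of layers. In particular, cacti are not the worst planar graphs for this relaxation.

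Several questions remain. What is the exact gap in cacti? The remark after Theorem 2 shows that it cannot be brought below 7/3 just by sharpening Lemma 3. Is the gap of series-parallel graphs equal to 3? Finally, can planar graphs of larger tree-width give a gap above 3?
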